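# Optimum Sensor Anomaly Localization from Binary Classifiers Using a Reweighted Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Shapley value has been proposed as a way to turn binary attack classifiers into a decision on which sensors are attacked. We study this task when the attacked set is random and never labeled, for any number of sensors, any statistical dependence, and any falsification of the attacked readings. We identify the smallest probability of error $P^*$ that a method trained on class labels alone can guarantee, and we prove that a modified Shapley test comes arbitrarily close to it. The modification exponentiates the classifier outputs and repeatedly retrains the classifiers on reweighted data.

Retraining cannot be avoided: there are networks with $P^*=0$ on which every function of the original optimum classifiers is almost as bad as guessing. For two large families of attacks, the same procedure approaches the Bayes error of a designer who knows the attack exactly. These are attacks which overwrite any number of arbitrarily dependent sensors with independent data, and constant additive attacks on one unknown sensor of any Gaussian network.

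**Index Terms**—Shapley value, anomaly localization, minimax testing, feature attribution

## I. Introduction

When a sensor network is attacked, the operator needs to know which readings to discard. Training data rarely contain this information. It is more realistic to have data recorded while the network was secure (class $C_0$) and data recorded while it was exposed to attack (class $C_1$). Such data yield detectors, and [1], [2] suggest obtaining a location from a detector through the Shapley value [3].

Let $x=(x_1,\dots,x_N)$ be the observations, let $\mathcal N=\{1,\dots,N\}$, and let $x_S$ contain the observations with indices in $S$. The Shapley value of sensor $i$ is

$$\phi(x_i)=\sum_{S\subseteq\mathcal N\setminus\{i\}}\frac{|S|!\,(N-|S|-1)!}{N!}\big(v(S\cup\{i\})-v(S)\big).\tag{1}$$

Fang and Blum [4] analyzed (1) with the optimum classifiers

$$v(S)=\ln\frac{f(x_S|C_1)}{f(x_S|C_0)}.\tag{2}$$

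They showed that threshold tests on $\phi(x_i)$ and on $v(i)$ coincide for independent sensors and differ in several dependent two-sensor models. In those models only sensor 1 can be attacked, so locating the attack is the same as detecting it. They also note that the optimality of (2) does not identify the best test for one sensor among dependent ones.

Here the attacked set $T$ is random and changes from one observation vector to the next. We ask how well any method trained on the two classes can decide whether $i\in T$, and whether a Shapley value can do that well. Different attacks can produce identical training distributions, so a method can only guarantee its worst probability of error over those attacks. We denote the best such guarantee by $P^*$ and prove the following.

1. **A reweighted Shapley test is optimum** (Theorem III.5, our main result). Replace $v$ in (1) by $(1-e^{-\theta v})/\theta$, and retrain the classifiers with sample weights computed from their previous outputs. The resulting test approaches $P^*$ for every network and every attack, with an explicit bound after each round.
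2. **Location labels are often unnecessary** (Theorem III.6 and Corollary III.7). For overwriting attacks, and for additive attacks like those of [4] placed at an unknown sensor, the procedure recovers the true posterior probability of $T$ without any model of the attack.
3. **Retraining is necessary** (Theorems III.2 and III.3). With two Gaussian sensors, the error of the test using (1) can tend to $1/4$ as the attack grows. No other formula in the outputs (2) approaches $P^*$ on all networks, and neither does any bounded number of retraining rounds.

## II. Literature Review

### A. Shapley Value in Sensor Anomaly Localization

The closest works are [4] and its predecessor [5]. The latter uses a different classifier and shows numerically that an attack on one sensor can raise the Shapley value of another. This effect is known as smearing in process monitoring [6]. Conditional distribution tests [7] locate a set of shifted features which stays fixed over many samples. We are not aware of an earlier optimality theorem for localizing a random attacked set from class labels.

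### B. Decisions with Partially Known Distributions

Our benchmark follows the classical idea of a least favorable distribution, which is related to maximum entropy in [8]. The idea is applied to unknown coarsening mechanisms on finite spaces in [9]. Clipped linear minimax rules appear in [10], and log-sum-exp dual bounds are used in [11] to evaluate a given classifier without labels. We use all of these ideas. The constraint that comes from sensor attacks is different, and it lets us construct the optimum test from the subset classifiers in (1).

### C. Scaling Algorithms

When its parameter $\lambda$ is zero, our recursion is a Sinkhorn iteration with one relaxed marginal [12], and its limit as $\theta\to1$ is an information projection [13]. The linear convergence theorem of [12] assumes a kernel bounded away from zero. Our kernel is singular, and the main theorem needs $\lambda>0$, so we give a direct proof. Monotone iteration for such systems goes back to Fortet [14].

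## III. Analytical Results

Each $x_j$ may be a scalar or a vector. Let $P_0,P_1$ be the laws of $x$ under $C_0,C_1$, with expectations $E_0,E_1$. Write $\bar T=\mathcal N\setminus T$, and let $D$ denote relative entropy. Density ratios are Radon–Nikodym derivatives, and pointwise statements hold almost surely. We fix the sensor $i$ under test and make the following assumptions.

1. Under $C_1$, clean data $z\sim P_0$ and an attacked set $T\sim\pi$ are drawn independently. Then $x_{\bar T}=z_{\bar T}$, while $x_T$ is an arbitrary, possibly random, function of $(T,z)$.
2. The prior $\pi$ is known and $0<\Pr(i\in T)<1$. Its support $\mathcal T$ may contain the empty set. We put $L=\max_{T\in\mathcal T}\ln(1/\pi(T))$. Section III-E treats unknown priors.
3. The designer may use $P_0$ and $P_1$, which models unlimited training data, but never observes $T$.

### A. The Best Achievable Probability of Error

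A *test* is a function $d(x)\in[0,1]$ giving the probability of declaring $i\in T$. Its loss is $\ell(T,d)=|d-1\{i\in T\}|$.

An *explanation* $\eta$ assigns to each $x$ a probability vector $(\eta_T(x))_{T\in\mathcal T}$. Let $E_\eta$ denote expectation when $x\sim P_1$ and $T\sim\eta(x)$. Let $\nu_\eta$ be the resulting law of $(T,x_{\bar T})$, and let $\nu$ be the law of $(T,z_{\bar T})$ in Assumption 1. Define

$$\begin{aligned}P_e(d,\eta)&=E_\eta\,\ell(T,d),& R(\eta)&=\min_dP_e(d,\eta)\le\tfrac12,\\ K(\eta)&=D(\nu_\eta\|\nu),& I(\eta)&=E_\eta\ln\frac{\eta_T}{\pi(T)}\in[0,L].\end{aligned}$$

For two explanations we write $D(\eta\|q)=E_\eta\ln(\eta_T/q_T)\ge0$.

We call $\eta$ *consistent* if $K(\eta)=0$. This says that $\eta$ has the right prior and that the readings it calls unattacked have their clean distribution. The true posterior of $T$ is consistent. Define

$$P^*(\delta)=\sup\{R(\eta):K(\eta)\le\delta\},\qquad P^*=P^*(0).\tag{3}$$

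The tolerance $\delta$ admits explanations under which the unattacked readings are only nearly clean.

**Lemma III.1.** *(a) Every consistent explanation is the posterior of an attack which satisfies Assumption 1 and produces the same $P_1$. Hence no method can guarantee a probability of error below $P^*$.*

*(b) There is a unique consistent explanation $\eta^*$ minimizing $I$. If $K(\eta^n)\to0$, then $\limsup R(\eta^n)\le P^*$ and $\liminf I(\eta^n)\ge I(\eta^*)$. In particular, $P^*(\delta)\to P^*$ as $\delta\to0$.*

*Proof.* For (a), let the attacker draw $x_T$ from its conditional law given $(T,x_{\bar T})$ under $\eta$. Since $\nu_\eta=\nu$, this reproduces the joint law of $(T,x)$. A method must select the same test for all these attacks, and that test has error at least $R(\eta)$ under $\eta$.

For (b), the explanations form a closed, bounded, convex subset of $L^2(P_1;\mathbb R^{\mathcal T})$, so every sequence has a weakly convergent subsequence. The functionals $-R$, $I$ and $\|\nu_\eta-\nu\|_{TV}$ are convex and norm continuous, hence weakly lower semicontinuous. By Pinsker's inequality, weak limits of sequences with $K(\eta^n)\to0$ are therefore consistent. This gives the existence of $\eta^*$ and both limit statements. Uniqueness follows from strict convexity of $I$. ∎

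Let $P_{e,\phi}$ and $P_{e,v}$ be the error probabilities of the tests comparing $\phi(x_i)$ and $v(i)$ to optimized thresholds. For every test,

$$P_e(d,\eta)=2E_\eta[d\,1\{i\notin T\}]+\Pr(i\in T)-E_1d.$$

If $d$ depends only on $x_i$, this is the same for all consistent $\eta$. Thus $P^*\le P_{e,v}$ always holds.

### B. The Original Classifiers Are Not Enough

We first consider the Gaussian model of [4] when either sensor can be attacked.

**Theorem III.2.** *Let $P_0$ be bivariate Gaussian with zero means, unit variances and correlation $\rho\in(-1,1)$. Let each sensor be attacked independently with probability $1/2$ by adding a constant $A$, and take $i=1$. As $A\to\infty$, we have $P_{e,v}\to0$, while*

$$P_{e,\phi}\to\begin{cases}0,&\rho<\sqrt3-1,\\ 1/4,&\rho>\sqrt3-1.\end{cases}$$

*Proof.* Since $v(1)$ is increasing in $x_1$, we have $P_{e,v}=\Phi(-A/2)$, where $\Phi$ is the standard Gaussian cdf.

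Let $\Sigma_S$ be the clean covariance of $x_S$, let $\|y\|_S^2=y_S^\top\Sigma_S^{-1}y_S$, and let $1_T$ be the indicator vector of $T$. Then

$$e^{v(S)}=\tfrac14\sum_{T'}\exp\big(\tfrac12\|x\|_S^2-\tfrac12\|x-A1_{T'}\|_S^2\big).$$

When $x=z+A1_T$, it follows that $0\le\frac12\|x\|_S^2-v(S)\le\frac12\|z\|_S^2+\ln4$. Hence $2v(S)/A^2\to\|1_T\|_S^2$. Using $\phi(x_1)=(v(1)+v(1,2)-v(2))/2$ gives these limits.

| $T$ | $\emptyset$ | $\{2\}$ | $\{1,2\}$ | $\{1\}$ |
|---|---|---|---|---|
| $\lim 4\phi(x_1)/A^2$ | $0$ | $\frac{\rho^2}{1-\rho^2}$ | $\frac{2}{1+\rho}$ | $2+\frac{\rho^2}{1-\rho^2}$ |

If $\rho<\sqrt3-1$, a threshold separates the first two limits from the last two. If $\rho>\sqrt3-1$, the second limit exceeds the third. Every threshold then fails, with probability tending to one, on $T=\{2\}$ or on $T=\{1,2\}$. A threshold between the first and third limits fails only on $T=\{2\}$. ∎

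The sign of $\rho$ matters here because both sensors can be shifted. If only sensor 1 can be attacked, the reflection $x_2\to-x_2$ reverses $\rho$ and preserves (2). The sign dependence stated in [4, Theorem III.6] therefore cannot hold, and we do not use it.

Next we show that replacing (1) by another formula does not solve the problem. If each $C_1$ training sample is given a weight $w(x)>0$, the optimum classifier becomes

$$v_w(S)=\ln\frac{E_1[w\,|\,x_S]\,f(x_S|C_1)}{f(x_S|C_0)}.\tag{4}$$

An *$m$-round scheme* starts with the classifiers (2). In each of $m$ further rounds it trains classifiers (4) on any subsets, with weights that are functions of the earlier classifier outputs at $x$. Its test is a function of all the outputs at $x$. Every attribution formula applied to (2), linear or not, is a $0$-round scheme.

**Theorem III.3.** *For every $n\ge1$ there is a two-sensor network with a constant additive attack such that $P^*(\delta)\le n\sqrt{\delta/2}$ for all $\delta\ge0$, while every $m$-round scheme has probability of error at least $\frac12-\frac{m+1}{n}$.*

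*Proof.* Let $z_1=z_2$ be uniform on $\{1,\dots,n\}$. The attack adds $1$ to one sensor, chosen with equal probabilities. Thus $P_1$ is uniform on the points $p_j=(j+1,j)$ and $p_j'=(j,j+1)$, $1\le j\le n$. Take $i=1$.

Under any explanation, $x_{\bar T}$ equals $\min(x_1,x_2)$ plus the loss of the test $1\{x_1>x_2\}$. The mean of $\min(x_1,x_2)$ is $(n+1)/2$, which is also the mean of $x_{\bar T}$ under $\nu$. Since $1\le x_{\bar T}\le n+1$, this test has error at most $n\|\nu_\eta-\nu\|_{TV}\le n\sqrt{K(\eta)/2}$. This proves the first claim.

Classifiers on $\emptyset$ are constant, and classifiers on $\{1,2\}$ equal $+\infty$ at all the points. Also $v(1)=v(2)=0$ at $p_j$ and $p_j'$ for $2\le j\le n-1$. At these points, a weighted single-sensor classifier is the logarithm of the average of two weights, taken at points with indices in $\{j-1,j,j+1\}$.

By induction, the list of outputs from rounds $0,\dots,m$ is the same at all $p_j,p_j'$ with $m+2\le j\le n-m-1$. Sensor 1 is attacked at $p_j$ and not at $p_j'$, so each such pair contributes $1/(2n)$ to the error. There are at least $n-2m-2$ such pairs. ∎

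### C. The Reweighted Shapley Test

Fix $0<\theta<1$ and $\lambda\ge0$, and start from $v_0=v$. Round $m$ uses one classifier $v_m(\bar T)$ for each $T\in\mathcal T$. Compute

$$\alpha_m=\sum_{T\ni i}\pi(T)e^{-\theta v_m(\bar T)},\qquad\beta_m=\sum_{T\not\ni i}\pi(T)e^{-\theta v_m(\bar T)}.\tag{5}$$

The test declares $i\in T$ if $\ln(\alpha_m/\beta_m)$ exceeds a threshold $\tau$ drawn uniformly from $[-\lambda,\lambda]$. Writing med for the median, this is

$$d_m=\operatorname{med}\Big(0,\ \frac12+\frac1{2\lambda}\ln\frac{\alpha_m}{\beta_m},\ 1\Big),\tag{6}$$

with $d_m=1\{\alpha_m>\beta_m\}$ when $\lambda=0$. The next classifier $v_{m+1}(\bar T)$ is (4) with the weight

$$w_T^{m+1}=\frac{e^{\lambda\ell(T,d_m)}}{Z_m},\qquad Z_m=\alpha_me^{\lambda(1-d_m)}+\beta_me^{\lambda d_m}.\tag{7}$$

In (7), $T$ only indexes the classifier being trained, so no location label is used. A sample gets a large weight when none of its candidate clean subsets looks clean.

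To see the Shapley value in (5), consider the following prior. Sensor $i$ is attacked with probability $1/2$. Independently, the number of other attacked sensors is uniform on $\{0,\dots,N-1\}$, and sets of equal size are equally likely. For $N=2$ this is the prior in Theorem III.2. Then $2\pi(T)$ is the coefficient of $S=\bar T\setminus\{i\}$ in (1), so

$$\alpha_m-\beta_m=\frac\theta2\,\phi_{\theta,m}(x_i),$$

where $\phi_{\theta,m}$ is (1) with $v$ replaced by $(1-e^{-\theta v_m})/\theta$. The test compares the normalized Shapley value $(\alpha_m-\beta_m)/(\alpha_m+\beta_m)$ to $\tanh(\tau/2)$. The statistic of [4] is the limit of $\phi_{\theta,0}$ as $\theta\to0$. Any other prior simply multiplies each $e^{-\theta v_m(S)}$ by a known constant.

Each round also produces an explanation,

$$q_T^m=\pi(T)\,e^{-\theta v_m(\bar T)}\,w_T^{m+1}.\tag{8}$$

We now show that these explanations converge to a least favorable one. Put

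$$\kappa=\frac\theta{1-\theta},\qquad\epsilon_m=\frac{2(\lambda+L)\,\theta^{m+1}}{1-\theta}.$$

**Lemma III.4.** *The recursion is well defined, and $q^m$ converges to an explanation $q^\infty$ which attains*

$$V=\max_\eta\,[\lambda R(\eta)-I(\eta)-\kappa K(\eta)].\tag{9}$$

*For every $m$ and every explanation with $K(\eta)<\infty$,*

$$\lambda P_e(d_m,\eta)+D(\eta\|q^m)\le V+I(\eta)+\kappa K(\eta)+\epsilon_m.\tag{10}$$

*Proof.* **Step 1: Properties of one round.** Suppose $(\alpha_m,\beta_m)\ne(0,0)$. The odds of $i\in T$ under $q^m$ are $(\alpha_m/\beta_m)e^{\lambda(1-2d_m)}$. By (6), they equal one if $0<d_m<1$, are at least one if $d_m=1$, and are at most one if $d_m=0$. Hence

$$P_e(d_m,q^m)=R(q^m).\tag{11}$$

The same conditions show that $d_m$ minimizes the convex function $\alpha_me^{\lambda(1-d)}+\beta_me^{\lambda d}$ on $[0,1]$. Thus $Z_m$ is a nondecreasing function of $(\alpha_m,\beta_m)$. Substituting (6) in (7) gives

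$$1/w_T^{m+1}=\alpha_m+\operatorname{med}(e^{-\lambda}\beta_m,\ \alpha_m,\ e^{\lambda}\beta_m)\quad\text{for }T\ni i.\tag{12}$$

For $T\not\ni i$, interchange $\alpha_m$ and $\beta_m$. So each weight is a continuous, nonincreasing function of $(\alpha_m,\beta_m)$, homogeneous of degree $-1$.

**Step 2: Monotonicity.** Let $r_T=f(x_{\bar T}|C_0)/f(x_{\bar T}|C_1)$, so that

$$v_m(\bar T)=\ln\big(E_1[w_T^m|x_{\bar T}]/r_T\big).\tag{13}$$

By Assumption 1, $f(x_{\bar T}|C_1)\ge\pi(T)f(x_{\bar T}|C_0)$, so $r_T\le e^L$. Under the true attack, $r_T>0$ almost surely, and $E\ln r_T\ge0$ because it is an average of relative entropies. In particular, almost every $x$ has some $T$ with $r_T>0$.

Since $q_T^m\le1$, we have $w_T^{m+1}\le e^{L+\theta v_m(\bar T)}$. By induction, $v_m(\bar T)$ is finite exactly where $r_T>0$, and $(\alpha_m,\beta_m)\neq(0,0)$. The recursion is therefore well defined.

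By homogeneity, replacing the initial weight $w^0=1$ by a constant $c$ multiplies $w^m$ by $c^{\theta^m}$ and leaves $d_m$ and $q^m$ unchanged. For the analysis choose

$$(1-\theta)\ln c=-\lambda-\theta L.$$

Then $Z_0\le e^{\lambda}(e^L/c)^\theta=1/c$, so $w_T^1\ge c=w_T^0$. By (12), (13) and induction, $w_T^m$ and $v_m$ are nondecreasing in $m$, and $Z_m$ is nonincreasing.

Also $Z_0\ge e^{-L}(r_T/c)^\theta$ for every $T$. Taking logarithms and averaging under the true attack gives $-E_1\ln Z_0\le L+\theta\ln c$. Hence $\ln Z_0$ is integrable and

$$E_{q^0}\ln(w_T^1/w_T^0)\le\lambda+L-(1-\theta)\ln c\le2(\lambda+L).\tag{14}$$

**Step 3: Geometric decay.** Put $s_m=E_1\ln(Z_m/Z_{m+1})\ge0$. Where $r_T>0$, put $\Delta_T=v_{m+1}(\bar T)-v_m(\bar T)\ge0$. From (7) and (8),

$$\frac{Z_{m+1}}{Z_m}=\sum_{T:\,r_T>0}q_T^m\exp\big(-\theta\Delta_T+\lambda\ell(T,d_{m+1})-\lambda\ell(T,d_m)\big).$$

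Jensen's inequality and (11) give $s_m\le\theta E_{q^m}\Delta_T$.

By (8), the conditional law of $x$ given $(T,x_{\bar T})$ under $q^m$ is $P_1(\cdot\,|x_{\bar T})$ reweighted by $w_T^{m+1}$. Thus (13) gives

$$e^{-\Delta_T}=E_{q^m}\big[w_T^m/w_T^{m+1}\,\big|\,T,x_{\bar T}\big].$$

A second use of Jensen's inequality yields

$$s_m\le\theta\,E_{q^m}\ln(w_T^{m+1}/w_T^m).$$

For $m\ge1$, the last expectation equals $s_{m-1}+\lambda[P_e(d_m,q^m)-P_e(d_{m-1},q^m)]$, which is at most $s_{m-1}$ by (11). For $m=0$ we use (14). Therefore $s_m\le2(\lambda+L)\theta^{m+1}$. Summing, the limit $Z_\infty=\lim Z_m$ is positive, its logarithm is integrable, and

$$E_1\ln Z_m\le E_1\ln Z_\infty+\epsilon_m.\tag{15}$$

**Step 4: The limit.** Since $Z_\infty>0$, the pair $(\alpha_m,\beta_m)$ decreases to a nonzero limit. Define $d_\infty$ from this limit by (6). By continuity and monotone convergence, (5), (7), (8), (11) and (13) hold for $m=\infty$.

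The measure $\nu$ is $\pi(T)r_TP_1(dx_{\bar T})$. For finite $m$, (8) and (13) give $d\nu_{q^m}/d\nu=e^{v_{m+1}-\theta v_m}\ge e^{(1-\theta)v_m}$. Hence

$$E_\nu\,e^{(1-\theta)v_m}\le1.\tag{16}$$

So $v_\infty$ is finite $\nu$-almost surely, and the same calculation gives

$$d\nu_{q^\infty}/d\nu=e^{(1-\theta)v_\infty}.\tag{17}$$

**Step 5: The error bound.** Taking logarithms in (8) gives, where $r_T>0$,

$$\lambda\ell(T,d_m)-\ln\frac{q_T^m}{\pi(T)}=\theta v_m(\bar T)+\ln Z_m.\tag{18}$$

Set $m=\infty$ and average under $q^\infty$. By (11) and (17),

$$E_1\ln Z_\infty=\lambda R(q^\infty)-I(q^\infty)-\kappa K(q^\infty).\tag{19}$$

Now average (18) under any $\eta$ with $K(\eta)<\infty$. The left side becomes $\lambda P_e(d_m,\eta)+D(\eta\|q^m)-I(\eta)$. Since $v_m$ is bounded below, Jensen's inequality and (16) give

$$(1-\theta)E_\eta v_m\le K(\eta)+\ln E_\nu e^{(1-\theta)v_m}\le K(\eta).$$

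With (15), this proves (10) with $E_1\ln Z_\infty$ in place of $V$. Letting $m\to\infty$ shows that the objective in (9) never exceeds $E_1\ln Z_\infty$. By (19), $q^\infty$ attains this value, so $V=E_1\ln Z_\infty$. ∎

**Theorem III.5.** *Under Assumptions 1–3, let $\lambda>0$ and $\delta=\lambda/(2\kappa)$. For every $m$ and every consistent $\eta$, including the true attack,*

$$P_e(d_m,\eta)\le P^*(\delta)+\frac{L+\epsilon_m}{\lambda}.\tag{20}$$

*In particular, given $\varepsilon,\delta\in(0,1)$, the choices $\lambda=2L/\varepsilon$ and $\kappa=L/(\varepsilon\delta)$ give $P_e(d_m,\eta)\le P^*(\delta)+\varepsilon$ whenever*

$$m\ge(1+\kappa)\ln\frac{6(1+\kappa)}{\varepsilon}.\tag{21}$$

*Consequently, with suprema taken over consistent explanations,*

$$\inf_{\theta,\lambda,m}\ \sup_\eta P_e(d_m,\eta)=\inf_{\text{all tests }d}\ \sup_\eta P_e(d,\eta)=P^*.$$

*Proof.* If $K(q^\infty)\le\delta$, then $V\le\lambda R(q^\infty)\le\lambda P^*(\delta)$. Otherwise $V\le\lambda/2-\kappa\delta=0$. In both cases $V\le\lambda P^*(\delta)$. Now (20) follows from (10), since $K(\eta)=0$ and $I(\eta)\le L$.

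For the stated choices, $\theta\le e^{-1/(1+\kappa)}$ gives

$$\epsilon_m\le\frac{6L(1+\kappa)}{\varepsilon}\,e^{-m/(1+\kappa)}\le L,$$

so the last term of (20) is at most $\varepsilon$. The final statement follows from Lemma III.1 on letting $\varepsilon,\delta\to0$. ∎

The number of rounds in (21) does not depend on $P_0$, on the attack, or on the dimension of the observations. If exactly one uniformly chosen sensor is attacked, then $L=\ln N$ and each round trains only $N$ classifiers.

Some polynomial dependence on $1/\delta$ is unavoidable. Taking $n=\lfloor\delta^{-1/2}/8\rfloor$ in Theorem III.3 shows that any scheme needs $m+1\ge n/4$ to reach $P^*(\delta)+1/8$.

### D. Matching a Designer Who Knows the Attack

With $\lambda=0$ the test is deterministic, and the classifiers do not depend on $i$. One run then serves all sensors.

**Theorem III.6.** *Let $\lambda=0$, and let $\theta\to1$ and $m\to\infty$ in such a way that $\epsilon_m\to0$. Then $D(\eta^*\|q^m)\to0$. For the true posterior $\eta$, the following hold.*

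*(a) For every attack, $\limsup P_e(d_m,\eta)\le3P^*$.*

*(b) Suppose there are nonnegative finite functions $g$ and $b_T$ with*

$$\eta_T(x)=g(x)\,b_T(x_{\bar T}),\qquad T\in\mathcal T.\tag{22}$$

*Then $\eta=\eta^*$, and $P_e(d_m,\eta)$ converges to the Bayes error $R(\eta)$.*

*Proof.* By (9), $I(q^\infty)+\kappa K(q^\infty)\le I(\eta^*)\le L$. Since $\kappa\to\infty$, we have $K(q^\infty)\to0$, and Lemma III.1 gives $\liminf I(q^\infty)\ge I(\eta^*)$. By (10),

$$D(\eta^*\|q^m)\le I(\eta^*)-I(q^\infty)+\epsilon_m\to0.$$

By Pinsker's inequality, the errors under $q^m$ and $\eta^*$ differ by a quantity that tends to zero uniformly over tests. With (11), this gives $P_e(d_m,\eta^*)\to R(\eta^*)\le P^*$.

For (a), Theorem III.5 provides a test $d$ with error at most $P^*+\varepsilon$ under every consistent explanation. Two uses of the triangle inequality give

$$P_e(d_m,\eta)\le P_e(d,\eta)+E_1|d-d_m|\le P_e(d,\eta)+P_e(d,\eta^*)+P_e(d_m,\eta^*).$$

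Take the limit superior and let $\varepsilon\to0$.

For (b), we use a truncation familiar from optimal transport [15]. Write $-\ln\eta_T=G-B\ge0$, where $G=-\ln g(x)$ and $B=\ln b_T(x_{\bar T})$. These are finite almost surely under $P_1$ and $\nu$, respectively. Clip both to $[-k,k]$. The clipped difference is nonnegative and increases to $G-B$ as $k\to\infty$. Under any consistent $\eta'$, its expectation is determined by $P_1$ and $\nu$.

Monotone convergence now gives $E_{\eta'}\ln\eta_T=E_\eta\ln\eta_T$. Hence $I(\eta')=I(\eta)+D(\eta'\|\eta)\ge I(\eta)$, and so $\eta=\eta^*$. ∎

**Corollary III.7.** *The test in Theorem III.6 approaches the Bayes error in each of the following cases.*

1. *The prior and the pdf/pmf $f(x|C_0)$ are arbitrary. Each attacked reading $x_j$ is replaced by an independent draw from an unknown positive pdf/pmf $g_j$.*
2. *The clean data are Gaussian with covariance $\Omega^{-1}$. Each attacked sensor $j$ receives an independent additive Gaussian term with mean $A_j$ and variance $s/\Omega_{jj}$, where $s\ge0$ is common to all sensors. Distinct sensors $j,k$ that can be attacked together satisfy $\Omega_{jk}=0$.*

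In the second case, $s=0$ gives constant attacks. The last condition holds for every covariance if at most one sensor is attacked at a time.

*Proof.* Since $\eta_T=\pi(T)f(x|T)/f(x|C_1)$, it suffices to factor $f(x|T)$ as in (22). In the first case,

$$f(x|T)=\prod_{j=1}^Ng_j(x_j)\cdot\frac{f(x_{\bar T}|C_0)}{\prod_{j\notin T}g_j(x_j)}.$$

In the second case, center the clean data and put $y=\Omega x$. Integrating over the additive terms $a_j$ gives

$$\ln\frac{f(x|T)}{f(x|C_0)}=\sum_{j\in T}\ln E\,e^{a_jy_j-a_j^2\Omega_{jj}/2}=c_T+\sum_{j\in T}\frac{sy_j^2/\Omega_{jj}+2A_jy_j}{2(1+s)},$$

with $c_T$ constant. For $k\in T$, the derivative of this expression in $x_k$ is $(sy_k+A_k\Omega_{kk})/(1+s)$. This is also the derivative in $x_k$ of

$$\gamma(x)=\frac{s\,x^\top\Omega x/2+\sum_{j=1}^NA_j\Omega_{jj}x_j}{1+s}.$$

Thus $f(x|T)/(f(x|C_0)e^{\gamma(x)})$ depends only on $x_{\bar T}$. ∎

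The first case includes replacing a reading by a draw from its own clean marginal. For that attack $v(i)$ is identically zero.

### E. Unknown Priors and Inexact Classifiers

Suppose the true prior is known only to lie in a compact convex set $\Pi$ of priors on $\mathcal T$, all with entries at least $e^{-L}$. Define $P_\Pi^*(\delta)$ by taking the supremum in (3) over $\pi\in\Pi$ as well. By Lemma III.1(a), no method can guarantee less than $P_\Pi^*(0)$.

**Theorem III.8.** *Run the recursion with $\lambda>0$ and a prior $\pi\in\Pi$ maximizing the observable quantity $V(\pi)=\lim_mE_1\ln Z_m$. Then (20) holds with $P_\Pi^*(\delta)$ for every explanation consistent with some prior in $\Pi$. Moreover, $P_\Pi^*(\delta)\to P_\Pi^*(0)$ as $\delta\to0$.*

*Proof.* The proof of Lemma III.4 needs only $\pi(T)\ge e^{-L}$ and the properties of $r_T$ in Step 2, which follow from the true prior. It therefore applies to every $\pi\in\Pi$.

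The objective in (9) depends on $\pi$ only through the additive term $(1+\kappa)\sum_T(E_1\eta_T)\ln\pi(T)$. So $V$ is continuous and has a maximizer $\pi$, which also maximizes $\sum_T(E_1q_T^\infty)\ln\pi(T)$ with $q^\infty$ held fixed. Differentiating toward any $\pi'\in\Pi$ and using (17) gives

$$1\ge\sum_T\pi'(T)\frac{E_1q_T^\infty}{\pi(T)}=\sum_T\pi'(T)\,E_0e^{(1-\theta)v_\infty(\bar T)}.$$

Use the normalization of Step 2, so that $v_m\le v_\infty$. If $\eta$ is consistent with $\pi'$, Jensen's inequality gives $E_\eta v_m\le0$. Then (15) and (18) give $\lambda P_e(d_m,\eta)\le L+V(\pi)+\epsilon_m$, and $V(\pi)\le\lambda P_\Pi^*(\delta)$ as before. The last claim follows from the compactness argument of Lemma III.1 after passing to a convergent subsequence of priors. ∎

Finally, suppose each trained classifier is uniformly within $\xi$ of the optimum classifier for the weights it is given. By (12) and (13), a uniform error $h$ in $v_m$ leads to an error at most $\theta h+\xi$ in $v_{m+1}$. The error thus stays below $\xi/(1-\theta)$. By (6), the bound (20) increases by at most $\kappa\xi/\lambda=\xi/(2\delta)$.

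A guarantee is also available when the accuracy is unknown. For any bounded classifiers $\hat v$, form $d$ and $Z$ by (5)–(7). Averaging (18) gives

$$P_e(d,\eta)\le\frac1\lambda\Big(L+\theta\sum_T\pi(T)E_0\hat v(\bar T)+E_1\ln Z\Big)$$

for every consistent $\eta$. The right side can be estimated from held-out data with class labels only.

## IV. Numerical Results

All values in this section come from closed-form expressions, without simulation.

*1) One round of reweighting.* Take the network of Theorem III.3 with $n=3$, and set $\lambda=0$. Every $0$-round scheme has error at least $1/6$. At the readings $1,2,3,4$, the single-sensor values of $e^{-v_0}$ are $2,1,1,0$. By (7), the points with $j=1,2,3$ receive weights $2/(1+2^\theta)$, $1$ and $2$. The values of $e^{-v_1}$ are then

$$1+2^\theta,\qquad\frac{2(1+2^\theta)}{3+2^\theta},\qquad\frac23,\qquad0.$$

They are strictly decreasing, so $d_1$ always blames the larger reading and has zero error.

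*2) Dependent Gaussian sensors.* Let two sensors have standard deviation $\sigma=2$ and correlation $\rho$, as in [4]. A constant $A$ is added to exactly one of them, chosen with equal probabilities. Then $P_{e,v}=\Phi(-A/(2\sigma))$. By Corollary III.7, the error of the reweighted test with $\lambda=0$ tends to the Bayes error $\Phi\big(-A/(\sigma\sqrt{2(1-\rho)})\big)$.

| $\rho$ | $A$ | $P_{e,v}$ | Limit for the reweighted test |
|---|---|---|---|
| 0.8 | 1.5 | 0.3538 | 0.1178 |
| 0.8 | 3.0 | 0.2266 | 0.0089 |
| 0.9 | 1.5 | 0.3538 | 0.0468 |
| 0.9 | 3.0 | 0.2266 | 0.0004 |

## V. Conclusion

A Shapley test built from exponentiated and reweighted optimum classifiers approaches the best localization guarantee that class labels allow, for arbitrary dependence and arbitrary attacks. For the attacks in Corollary III.7, it approaches the performance of a designer who knows the attack. No formula applied to the original classifier outputs has the first property.

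Several questions remain. Our bounds on the number of rounds leave a gap between order $\delta^{-1/2}$ and order $\delta^{-1}\ln(1/\delta)$. We have not determined how many training samples are required. We have also assumed that the attacker selects sensors independently of the clean data.
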